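\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\est}{\operatorname{est}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{The Query Complexity of Every Control Pulse\\ for Open Quantum Systems with Commuting Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for optimal control repeatedly simulate a Lindblad equation whose operators are given by oracles and whose control pulse is known. The best general query bounds grow with the $L_1$ norm of the pulse, and they are optimal only for the worst pulse. We determine the query complexity of every individual pulse of duration $T\ge1$, at every precision, for one control operator or a fixed number of commuting ones. The complexity is taken in the worst case over block-encoded operators, and our bounds match up to constant factors in the number of queries and in the error.

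The answer is the distribution of one random variable. Sample the integral of the pulse at the times of a unit-rate Poisson process. Let $N$ be the number of samples, let $\ell$ be their total variation, and put $W=N+\mathrm{Poisson}(\ell)$. Up to those constants, the least simulation error with $q$ queries is $\Pr[W\ge q]$, and the least error in estimating the control objective is $\E\min\{1,W/q\}$. The lower bounds use one jump operator. The algorithms use a number of gates polynomial in $q$, the inverse error and the register sizes. As consequences, the cost of evaluating the objective to high precision is governed by the flat norm of the pulse, and pulses with a bounded integral obey a new optimal precision law, which also holds for closed systems.
\end{abstract}

\section{Introduction}

Steering a noisy quantum system with external fields is a basic task in physics, in chemistry and in the design of quantum hardware. For a Markovian environment, the state obeys
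\begin{equation}\label{eq:lindblad}
\frac{d\rho}{dt}=-i\Big[H_0+\sum_{\beta=1}^{n_{\rm c}}u_\beta(t)\mu_\beta,\rho\Big]+\sum_{j=1}^m\Big(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Big),\qquad 0\le t\le T.
\end{equation}
Optimal control seeks a pulse $u$ that maximizes $J=\operatorname{tr}(\mathscr O\rho(T))$ minus an explicit penalty. He, Li, Li, Li, Wang and Wang~\cite{He} gave a hybrid algorithm in which a classical optimizer proposes pulses and a quantum computer simulates \eqref{eq:lindblad}. They exploited the structure of the generator in two ways: by rescaling time, so that the cost follows an $L_1$ norm, and by passing to an interaction picture. With the same rescaling, recent query-optimal algorithms~\cite{CGWZ2,Kitchen} simulate a sufficiently regular pulse to error $\epsilon$ with
\begin{equation}\label{eq:L1}
O\Big(\tau+\frac{\log(1/\epsilon)}{\log(e+\log(1/\epsilon)/\tau)}\Big)\ \text{queries},\qquad \tau=T+\int_0^T|u(t)|\,dt .
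\end{equation}
Here $|\cdot|$ is the $\ell_1$ norm on $\mathbb R^{n_{\rm c}}$.

The bound \eqref{eq:L1} is optimal for the worst pulse. In a control problem, however, the simulator knows the pulse, and many useful pulses are strong and oscillatory. We ask what a \emph{given} pulse costs.

We work in the block-encoding model. For each $H\in\{H_0,\mu_1,\dots,\mu_{n_{\rm c}}\}$ there is a unitary oracle $U_H$ with $\bra0U_H\ket0=H$. The jump operators are given by a unitary $U_L$ and a known ancilla projector $\Pi$ with $\Pi U_L\ket0\ket\psi=\sum_j\ket jL_j\ket\psi$. Thus $\|H_0\|,\|\mu_\beta\|\le1$ and $\sum_jL_j^\dagger L_j\le I$, which fixes the units of time and amplitude. One \emph{query} applies an oracle, its inverse or the identity, as selected by a control register. When estimating $J$, a query may also select a block-encoding of $\mathscr O$ or a unitary that prepares a purification of $\rho(0)$. An algorithm may be randomized and may depend arbitrarily on the pulse and on the register sizes.

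\emph{We assume throughout that $T\ge1$ and that the $\mu_\beta$ commute with each other.} The second condition is automatic for one field. No commutation with $H_0$ or the $L_j$ is assumed.

Let $\theta(t)=\int_0^tu$, and let $\mathcal L^0$ be the generator in \eqref{eq:lindblad} at $u=0$. For $r\in\mathbb R^{n_{\rm c}}$ put $\mathcal R_r(\rho)=e^{-ir\cdot\mu}\rho e^{ir\cdot\mu}$ and $\mathcal L^r=\mathcal R_{-r}\mathcal L^0\mathcal R_r$. The evolution is the channel
\begin{equation}\label{eq:channel}
\Phi_\theta=\mathcal R_{\theta(T)}\,\mathcal T\exp\Big(\int_0^T\mathcal L^{\theta(t)}dt\Big).
\end{equation}
This formula makes sense for every Borel function $\theta\colon[0,T]\to\mathbb R^{n_{\rm c}}$ with $\theta(0)=0$, and we call any such function a pulse. Instantaneous kicks and sample paths of white noise are included.

Fix a pulse. Let $\err(q)$ be the least diamond-norm error with which $\Phi_\theta$ can be implemented using $q$ queries. Let $\est(q)$ be the least additive error with which $J$ can be estimated, with probability $2/3$, using $q$ queries. Both are worst cases over all admissible oracles of all sizes.

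\paragraph*{Main contributions}
For a finite set $S=\{t_1<\dots<t_k\}\subset(0,T)$, put $t_0=0$, $t_{k+1}=T$ and
\[
\ell(S)=\sum_{i=0}^k|\theta(t_{i+1})-\theta(t_i)| .
\]
Let $S$ be a Poisson process of rate one on $(0,T)$, let $N=\#S$, and define
\begin{equation}\label{eq:W}
W=N+\Poi(\ell(S)).
\end{equation}
Given $S$, the second term is a Poisson variable of mean $\ell(S)$.

\begin{theorem}[main theorem]\label{thm:main}
There is a constant $C$, depending only on the number $n_{\rm c}$ of commuting control operators, such that for every $T\ge1$, every pulse and every integer $q\ge1$:
\begin{enumerate}
\item[(i)] $\err(Cq)\le C\Pr[W\ge q]$ and $\err(q)\ge C^{-1}\Pr[W\ge Cq]$;
\item[(ii)] $C^{-1}\,\E\min\{1,W/q\}\le\est(q)\le C\,\E\min\{1,W/q\}$.
\end{enumerate}
The upper bounds hold with an absolute constant. The lower bounds hold already with $H_0=0$ and one unitary jump operator.
\end{theorem}

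Since $\ell(S)\le\int|u|$, the variable $W$ is stochastically dominated by $\Poi(\tau)$. Part (i) therefore recovers \eqref{eq:L1} for commuting controls, with no regularity assumption. It also describes behavior that \eqref{eq:L1} cannot. Let $T=1$, and let the pulse consist of two opposite kicks of area $A\gg1$ a time $t_*$ apart. The cost is then bounded independently of $A$ when $\epsilon\gg t_*$, and it is $\Omega(A)$ when $\epsilon\ll t_*$.

For the objective, the $L_1$ norm is replaced by the \emph{flat norm}
\[
\|u\|_\flat=\inf\Big\{\operatorname{TV}(c)+\int_0^T|\theta(t)-c(t)|\,dt\ :\ c(0)=0,\ c(T)=\theta(T)\Big\},
\]
where $\operatorname{TV}$ denotes total variation.

\begin{corollary}\label{cor:flat}
For a fixed number of commuting controls and every pulse with $\|u\|_\flat<\infty$, the objective can be estimated to error $\epsilon\le1$ with $O((T+\|u\|_\flat)/\epsilon)$ queries. For all $\epsilon$ below a threshold depending on the pulse, $\Omega((T+\|u\|_\flat)/\epsilon)$ queries are necessary. The implied constants do not depend on the pulse.
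\end{corollary}

For $u=A\cos\nu t$ with $\nu\ge1$, the flat norm is $O(AT/\nu)$, while the $L_1$ norm is $\Theta(AT)$. For white noise the flat norm has mean $O(T)$, while the $L_1$ norm is infinite. Fast driving is nevertheless not free, because it changes the dependence on the precision.

\begin{theorem}\label{thm:area}
Let $n_{\rm c}=1$, $T\ge1$, and let $\epsilon$ be below an absolute constant. In the worst case over pulses with $\sup_t|\theta(t)|\le1$, simulation to error $\epsilon$ takes
\[
\Theta\Big(T+\frac{\log(1/\epsilon)}{\log\big(e+\log(e+\log(1/\epsilon)/T)\big)}\Big)
\]
queries. The lower bound holds without jump operators, for $u=\nu\cos\nu t$ with $\nu$ sufficiently large in terms of $T$ and $\epsilon$.
\end{theorem}

At fixed $T$ this is $\log(1/\epsilon)/\log\log\log(1/\epsilon)$, compared with $\log(1/\epsilon)/\log\log(1/\epsilon)$ for a static generator.

These are query bounds. Our circuits have size polynomial in $q$, the inverse error and the register sizes. We do not bound the classical time needed to design them.

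\paragraph*{Techniques}
\begin{itemize}
\item In Section~\ref{sec:sim} we simulate in a piecewise constant interaction frame. Moving the frame and lagging behind the pulse both cost queries, and the right balance depends on the precision. An exponential martingale shows that a small tail of $W$ forces a good frame to exist. We then build a long circuit whose queries are rarely active, and compress it.
\item In Section~\ref{sec:est} we compress an entire amplitude estimation circuit at once. Its cost is then set by a truncated mean of $W$ instead of a quantile.
\item In Section~\ref{sec:lower} we give one system that is hard for all pulses. It is a walk on a free group, in which the control moves along one generator and each jump moves along the other. A jump prevents the control from undoing its earlier motion. The distance travelled dominates $W$ up to constants.
\end{itemize}

\paragraph*{Related work}
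Scaling with the $L_1$ norm is due to Berry, Childs, Su, Wang and Wiebe~\cite{BCSWW}, and interaction picture simulation is due to Low and Wiebe~\cite{LW}. Both were extended to Lindbladians in~\cite{He}. For a fast sinusoid, the interaction picture already removes the dependence on the $L_1$ norm, at the price of logarithmic factors. Oscillatory and periodic Hamiltonians are also treated in~\cite{AFL,MF}, and we use the random sampling of times from~\cite{PQSV}. Optimal worst-case query bounds were obtained in 2026 for time-dependent Hamiltonians~\cite{CGWZ1} and for Lindbladians~\cite{WY,CGWZ2,Kitchen}. We know of no earlier matching bounds for an arbitrary prescribed pulse.

The compression step is not new. It rests on Las Vegas complexity and transducers, developed by Belovs, Jeffery and Yolcu~\cite{BY,BJY}, and on the high-precision versions in~\cite{CGWZ1,Kitchen}. Generating functions for circuits made of weakly active cells appear in Kitchen's work~\cite{Kitchen}; see also Low's treatment by transfer functions~\cite{Low}. Hiding a parity along a path is the method of~\cite{BACS}. Our contributions are the variable $W$, the choice of frame, the nested circuit whose generating function matches that of $W$, and the hard system.

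\paragraph*{Open questions}
\begin{itemize}
\item Do the lower bounds of Theorem~\ref{thm:main} hold for every pulse without jump operators?
\item What replaces $W$ for noncommuting controls? Appendix~\ref{app:nc} shows that the same formula fails.
\item Can the gate count be made nearly linear in $q$ and polylogarithmic in the inverse simulation error?
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Logarithms are natural, and constants in $O(\cdot)$ are absolute in Sections 2--5. Errors are measured in operator norm for operators and in diamond norm for superoperators. Note that $\|\mathcal L^r\|_\diamond\le4$. Bounds on circuit size omit a polynomial factor in $n_{\rm c}$ and the register sizes. For $s,x\ge0$ put
\[
\sigma(s)=e^s-1,\qquad \omega_s(x)=e^{s+x\sigma(s)}=\E\,e^{s(1+\Poi(x))}.
\]
For $k\ge1$ we have $k\sigma(s)\le\sigma(ks)$, and hence $\omega_s(x)^k\le\omega_{ks}(x)$.

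For every integer $q\ge1$,
\begin{equation}\label{eq:poi}
\Pr[\Poi(x)\ge q]\ge\tfrac12\min\{1,x/q\}^q .
\end{equation}
Indeed, $q$ is a median of $\Poi(q)$, and for $x\le q$ one obtains $\Poi(x)$ from $\Poi(q)$ by keeping each point with probability $x/q$.

For finite $S$ and $t>0$, let $r_S(t)=\theta(t)-\theta(t^-)$, where $t^-$ is the last point of $S\cup\{0\}$ strictly before $t$. By the triangle inequality, $\ell(S)$ is monotone in $S$, and $\ell(S)\ge|\theta(t)|$ for $t\in S$. When $S$ is a Poisson process, $r_S$ is predictable.

We use two standard facts~\cite{Bremaud}. Let $S$ be a unit-rate Poisson process on a Borel set $D\subseteq(0,T)$, and let $f\ge0$ be bounded and predictable. Then
\begin{equation}\label{eq:mart}
\sum_{v\in S,\,v\le t}f(v)-\int_{D\cap(0,t]}f
\qquad\text{and}\qquad
\exp\Big(\sum_{v\in S,\,v\le t}f(v)-\int_{D\cap(0,t]}(e^f-1)\Big)
\end{equation}
are martingales, with means $0$ and $1$ respectively.

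\subsection{Algorithmic tools}
A \emph{program} is a circuit of known unitary gates and queries, with ancillas starting in $\ket0$. It defines an isometry $V$, and tracing out the ancillas gives its channel. When comparing isometries, we append missing ancillas in the state $\ket0$.

A query is \emph{active} on the subspace where it does not select the identity. The \emph{weight} of a program on a given input is the sum, over its queries, of the squared norm of the active part of the state.

Multiplying each query by $z\in\mathbb C$ on its active subspace turns $V$ into a polynomial $V(z)=\sum_jV_jz^j$. The \emph{growth} of the program is
\[
g(s)=\log\sup\{\|V(z)\|:|z|=e^s,\ \text{all admissible oracles}\},\qquad s\ge0.
\]
We have $g(0)=0$. By the maximum principle and the three-circles theorem, $g$ is nondecreasing and convex, so $g(s/k)\le g(s)/k$ for $k\ge1$. A program with $q$ queries has $g(s)\le qs$. Growth is subadditive when programs with separate ancillas are composed.

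The following lemma restates the compression method of~\cite{BJY,CGWZ1,Kitchen}. We include the proof because we need a bound with no loss at small $s$.

\begin{lemma}[Compression]\label{lem:compress}
Consider a program and an integer $K\ge1$.
\begin{enumerate}
\item[(a)] There is a $K$-query program whose output, on any unit input of weight $w$, is within $2\sqrt{w/K}$ of the original output.
\item[(b)] If $sK\ge1$, there is a program with at most $12K$ queries that is within $8e^{g(s)-sK}$ of $V$.
\end{enumerate}
Both have size polynomial in $K$ and the original size.
\end{lemma}

\begin{proof}
Add a sector register, with one public value $0$ and one private value $t$ for each query. Define a unitary $M$ in two stages. First, apply query $t$ in sector $t$, for all $t$ at once. This takes one query. Then run the program in the public sector, replacing query $t$ by the exchange of sectors $0$ and $t$ on its active subspace.

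Write $M$ in blocks, with index $0$ for public and $1$ for private. Each application of $M$ advances a branch of the computation to its next active query. Hence $V_0=M_{00}$ and $V_j=M_{01}M_{11}^{j-1}M_{10}$ on initialized inputs. Spread the input $\psi$ uniformly over $K$ copies of the public sector. Apply $M$ to the copies in turn, with the private sectors shared, and then undo the spreading.

(a) Let $v$ hold in sector $t$ the active part of the state just before query $t$. Then $\|v\|^2=w$ and $M(\psi\oplus v)=V\psi\oplus v$. If the private sectors started in $v/\sqrt K$, the result would be exactly $V\psi\oplus v/\sqrt K$. Starting from zero instead gives an output within $2\sqrt{w/K}$ of $V\psi$.

(b) Starting from zero, copy $i\in\{0,\dots,K-1\}$ ends with $K^{-1/2}\sum_{j\le i}V_j\psi$. The circuit therefore block-encodes $F_K=K^{-1}\sum_{i<K}\sum_{j\le i}V_j$. A linear combination using $4K$ queries block-encodes $P/2$, where
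\[
P=\frac{3F_{3K}-F_K}2=\frac1{2K}\sum_{i=K}^{3K-1}\sum_{j\le i}V_j .
\]
By Cauchy's formula, $V-P$ is the average over the circle $|x|=e^{-s}$ of
\[
V(1/x)\,\frac{x^{K+1}(1-x^{2K})}{2K(1-x)^2}.
\]
The average of $|1-x|^{-2}$ is $(1-e^{-2s})^{-1}$. Thus
\[
\|V-P\|\le \frac{e^{g(s)-sK}}{2K\sinh s}\le\eta:=\tfrac12e^{g(s)-sK}.
\]
If $\eta\le1/8$, oblivious amplitude amplification turns three uses of this block-encoding into an isometry within $4\eta$ of $V$; see~\cite{CW} and~\cite[Lemma 2.2]{Kitchen}. If $\eta>1/8$, the claimed bound exceeds $2$ and is trivial.
\end{proof}

\section{Simulating open quantum systems along a given pulse}\label{sec:sim}

This section proves the upper bound in Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:sim}
If $\Pr[W\ge q]\le\delta\le1$, then $\Phi_\theta$ can be implemented to error $O(\delta)$ with $O(q)$ queries and $\mathrm{poly}(q,1/\delta)$ gates.
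\end{proposition}

\subsection{High-level overview of the simulation algorithm}
Any finite set $S=\{t_1<\dots<t_k\}$ defines a frame. Since $\mathcal L^{r+c}=\mathcal R_{-c}\mathcal L^r\mathcal R_c$, equation \eqref{eq:channel} becomes
\begin{equation}\label{eq:frame}
\Phi_\theta=\prod_{i=0}^{k}\Big[\mathcal R_{\theta(t_{i+1})-\theta(t_i)}\ \mathcal T\exp\Big(\int_{t_i}^{t_{i+1}}\mathcal L^{r_S(t)}dt\Big)\Big],
\end{equation}
with later factors on the left. We build a program for this product whose growth, up to constants, is
\[
\sigma(s)\ell(S)+\int\big(\omega_s(|r_S(t)|)-1\big)\,dt .
\]
Rare large excursions of $\theta$ would dominate the integral, so at those times we cap the number of queries. We then choose $S$ to make the growth $O(\log(1/\delta))$ at some $s=\Theta(\log(1/\delta)/q)$, and apply Lemma~\ref{lem:compress}(b).

\subsection{Detailed constructions}

\paragraph*{Cells}
Take a flag qubit, a unitary $G$ and an angle $a$. Apply $G^\dagger$ if the flag is $1$, rotate the flag by $a$, and apply $G$ if the flag is $1$. In the flag basis this gadget is
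\[
\begin{pmatrix}\cos a&-\sin a\;G^\dagger\\ \sin a\;G&\cos a\;GG^\dagger\end{pmatrix}.
\]
A \emph{cell} applies the gadgets of $G_1,\dots,G_4$, in this order, to one fresh flag. Its output is $\ket0A_0+\ket1A_1$, where
\[
A_0=I-a^2\Big(2I+\sum_{i<j}G_j^\dagger G_i\Big)+O(a^4),\qquad A_1=a\sum_iG_i+O(a^3).
\]
We use two cells of duration $h\le1$. Each has its own block-encoding ancillas.

The \emph{Hamiltonian cell} for a block-encoding $U$ of $H$ has $(G_1,\dots,G_4)=(iU,I,-iU,-I)$ and $a^2=h/2$. Then $A_0=I-ih(U+U^\dagger)/2+O(h^2)$ and $A_1=O(h^{3/2})$. The block in which all ancillas return to zero is $e^{-ihH}+O(h^2)$, and the channel is $\mathcal I-ih[H,\cdot]+O(h^2)$.

The \emph{jump cell} for $U=U_L$ has $(G_1,\dots,G_4)=(U,RU,RU,U)$, where $R=2\Pi-I$, and $a^2=h/16$. This sequence is a palindrome, so $\sum_{i<j}G_j^\dagger G_i$ is Hermitian. The bracket in $A_0$ is therefore $\frac12(\sum G_i)^\dagger(\sum G_i)$, and $\sum G_i=4\Pi U$. Hence $A_0=I-\frac h2U^\dagger\Pi U+O(h^2)$ and $A_1=\sqrt h\,\Pi U+O(h^{3/2})$. The channel is $\mathcal I+h\mathcal D+O(h^2)$, where $\mathcal D$ is the dissipator in \eqref{eq:lindblad}.

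\begin{lemma}\label{lem:cell}
In a cell of duration $h$, replace every occurrence of $U$ or $U^\dagger$ by a program that uses its own additional ancillas.
\begin{enumerate}
\item[(a)] If each program is within $\eta$ of the unitary it replaces, the channel changes by $O(h\eta)$.
\item[(b)] If each program has growth at most $f(s)$, the cell has growth $g(s)\le20h\,e^{16f(s)}$.
\item[(c)] If $f(s)=\log\omega_{ks}(x)$ with $k\ge1$, then $g(s/(4000k))\le\frac h2(\omega_s(x)-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the cell over the sixteen histories of the flag. The all-zero history uses none of the programs. The other seven histories ending in $0$ contain at least two factors $\sin a$. The eight ending in $1$ contain at least one. Each history uses at most eight programs.

In (a), $A_0$ therefore changes by $O(a^2\eta)$, and $A_1$, which has norm $O(a)$, changes by $O(a\eta)$. The flag is traced out, so the channel changes by $O(a^2\eta)$.

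In (b), the squared norm is at most $(1+7a^2e^{8f})^2+64a^2e^{16f}\le\exp(78a^2e^{16f})$, and $a^2\le h/2$.

In (c), put $\tilde g(s)=g(s/(16k))$, so that $\tilde g(s)\le20h\,\omega_s(x)$ by (b). Let $s_1\le1$ solve $\omega_{s_1}(x)=e$. For $s\ge s_1$ we have $\omega_s(x)\le2(\omega_s(x)-1)$. For $s\le s_1$, the inequalities $y\le\sigma(y)\le2y$ on $[0,1]$ give $s/s_1\le2(1+x)s\le2(\omega_s(x)-1)$, and convexity gives $\tilde g(s)\le20eh\,s/s_1$. In both cases $\tilde g(s)\le110h(\omega_s(x)-1)$. Finally use $\tilde g(s/250)\le\tilde g(s)/250$.
\end{proof}

\begin{lemma}[Building blocks]\label{lem:blocks}
There is an absolute integer $C_0$ such that the following programs exist for all $r\in\mathbb R^{n_{\rm c}}$, all $h,\eta\in(0,1]$ and all integers $q\ge1$. The growth bounds hold for all $s\ge0$.
\begin{enumerate}
\item[(a)] A \emph{rotation}, within $\eta$ of $e^{-ir\cdot\mu}$. It has $g(s/C_0)\le|r|\sigma(s)$, and weight $O(|r|)$ on every unit input.
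\item[(b)] A \emph{step}, with channel $\mathcal I+h\mathcal L^r+O(h^2+h\eta)$. It has $g(s/C_0)\le h(\omega_s(|r|)-1)$.
\item[(c)] A \emph{capped step}, with channel $\mathcal I+h\mathcal L^r+O\big(h^2+h\eta+h\Pr[\Poi(|r|/2)\ge q]\big)$. It has $g(s/C_0)\le40h\,e^{sq}$.
\end{enumerate}
The size is $\mathrm{poly}(1+|r|,1/\eta)$ in (a) and (b), and $\mathrm{poly}(q,1/\eta)$ in (c).
\end{lemma}

\begin{proof}
(a) For each $\beta$, apply Hamiltonian cells for $\operatorname{sign}(r_\beta)U_{\mu_\beta}$, with durations at most $h'$ that sum to $|r_\beta|$. Since the $\mu_\beta$ commute, the all-zero block of the product is $e^{-ir\cdot\mu}+O(|r|h')$. The isometry is then within $O(\sqrt{|r|h'})$ of the target, which is at most $\eta$ for a suitable $h'$. Each query is active with probability at most a constant times the duration of its cell, so the weight is $O(|r|)$. Lemma~\ref{lem:cell}(c), with $x=0$ and $k=1$, gives $g(s/C_1)\le|r|\sigma(s)$ for $C_1=4000$.

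(b) Apply the Hamiltonian cell for $e^{ir\cdot\mu}U_{H_0}e^{-ir\cdot\mu}$ and the jump cell for $e^{ir\cdot\mu}U_Le^{-ir\cdot\mu}$. Realize every factor $e^{\pm ir\cdot\mu}$ by a new rotation from (a). A conjugated oracle then has growth at most $s+2|r|\sigma(C_1s)\le\log\omega_{2C_1s}(|r|)$. The claims follow from Lemma~\ref{lem:cell}(a) and (c).

(c) Put $x=|r|/2$. We modify the rotations used in (b). If $0<x\le q$, define $s'\ge1$ by $e^{s'}=eq/x$. Compress each rotation by Lemma~\ref{lem:compress}(b), with parameter $s'/C_1$ and $K=8C_1q$. The additional error is at most
\[
8\exp\big(2x\sigma(s')-8qs'\big)\le8e^{2eq-8q}(x/q)^{8q}\le16\Pr[\Poi(x)\ge q],
\]
by \eqref{eq:poi}. If $x=0$ or $x>q$, omit the rotations. In the latter case the error is at most $2\le4\Pr[\Poi(x)\ge q]$. A conjugated oracle now makes $O(q)$ queries, so its growth is $O(qs)$. Apply Lemma~\ref{lem:cell}(a) and (b), and take $C_0$ large enough for all three parts.
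\end{proof}

\paragraph*{The choice of frame}
The next lemma turns a tail bound for $W$ into a frame of small growth.

\begin{lemma}\label{lem:frame}
Suppose $\Pr[W\ge q]\le\delta\le e^{-18}$. Put
\[
\lambda=\tfrac19\log(1/\delta),\qquad s=\lambda/q,\qquad E=\{t\in(0,T):\sigma(s)|\theta(t)|\ge2\lambda\}.
\]
Then
\begin{equation}\label{eq:E}
\meas(E)\le4e^{-8\lambda},\qquad\int_E\Pr[\Poi(|\theta(t)|)\ge q]\,dt\le3\delta,
\end{equation}
and there is a finite set $S_*\subset(0,T)\setminus E$ with
\begin{equation}\label{eq:good}
s\,\#S_*+\sigma(s)\ell(S_*)<2\lambda,\qquad\int_{(0,T)\setminus E}\big(\omega_s(|r_{S_*}(t)|)-1\big)\,dt\le3\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Write $F(S)=s\,\#S+\sigma(s)\ell(S)$. If $F(S)\ge2\lambda=2sq$, then either $\#S\ge q$ or $\ell(S)/q\ge s/\sigma(s)\ge e^{-s}$. In both cases \eqref{eq:poi} gives $\Pr[W\ge q\mid S]\ge\frac12e^{-\lambda}$. Therefore
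\begin{equation}\label{eq:F}
\Pr[F(S)\ge2\lambda]\le2\delta e^\lambda=2e^{-8\lambda}.
\end{equation}
If $S$ meets $E$, then $F(S)\ge2\lambda$. So $1-e^{-\meas(E)}\le2e^{-8\lambda}$, which gives the first bound in \eqref{eq:E}. The event $S\cap E=\{t\}$ has density $e^{-\meas(E)}\ge1/3$ with respect to $dt$ on $E$, and it implies $\ell(S)\ge|\theta(t)|$. This gives the second bound.

Now let $S'=S\setminus E$, a Poisson process on $D=(0,T)\setminus E$. For $t\in D$ put $f(t)=\log\omega_s(|r_{S'}(t)|)$. The definition of $E$ gives $0\le f\le s+4\lambda\le5\lambda$. Let
\[
X_t=\sum_{v\in S',\,v\le t}f(v),\qquad Y_t=\int_{D\cap(0,t]}(e^f-1).
\]
Then $X_T\le F(S')\le F(S)$. Let $\zeta$ be the first time at which $X_t\ge2\lambda$, or $T$ if there is none. By \eqref{eq:mart} and optional stopping, $\E\,e^{X_\zeta-Y_\zeta}=1$. Also $X_\zeta\le7\lambda$.

Suppose that no realization of $S'$ satisfies \eqref{eq:good}. On the event $F(S)<2\lambda$ we then have $\zeta=T$, $X_T<2\lambda$ and $Y_T>3\lambda$. With \eqref{eq:F} this gives
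\[
1\le e^{-\lambda}+2e^{-8\lambda}e^{7\lambda}=3e^{-\lambda},
\]
which is false because $\lambda\ge2$.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
We may assume $\delta\le e^{-18}$. Then $T<q$, by \eqref{eq:poi}. Take $\lambda,s,E,S_*$ from Lemma~\ref{lem:frame}, and write $r=r_{S_*}$. By \eqref{eq:good}, $\#S_*<2q$ and $\ell(S_*)<2\lambda/\sigma(s)\le2q$. Since $|\theta(t)-r(t)|\le\ell(S_*)$, we have $|r(t)|\le4q$ off $E$ and $|r(t)|\le2|\theta(t)|$ on $E$. The algorithm is as follows.
\begin{enumerate}
\item Refine the partition given by $S_*$ into $\mathrm{poly}(q,1/\delta)$ intervals $I_i$ of lengths $h_i\le\delta/(40T)$.
\item Sample $v_i\in I_i$ uniformly and independently. For $I_i$, use the step with parameters $r(v_i)$, $h_i$ and $\eta=\delta/T$ if $v_i\notin E$. Use the capped step with these parameters if $v_i\in E$.
\item Insert the frame changes of \eqref{eq:frame}, as rotations of accuracy $\delta/(2q)$.
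\item Compress the resulting program by Lemma~\ref{lem:compress}(b), with $K=18C_0q$, and run it.
\end{enumerate}

Before compression, the average channel of step $i$ is
\[
\mathcal I+\int_{I_i}\mathcal L^{r(t)}dt+O\Big(h_i^2+h_i\eta+\int_{I_i\cap E}\Pr[\Poi(|\theta(t)|)\ge q]\,dt\Big).
\]
The exact propagator on $I_i$ is $\mathcal I+\int_{I_i}\mathcal L^{r(t)}dt+O(h_i^2)$. The samples are independent, and errors add under composition of channels. By \eqref{eq:frame} and \eqref{eq:E}, the average channel of the uncompressed program is within $O(\delta)$ of $\Phi_\theta$.

To bound the growth, put $\gamma(t)=\omega_s(|r(t)|)-1$ off $E$ and $\gamma(t)=40e^\lambda$ on $E$. Lemma~\ref{lem:blocks} gives
\[
g(s/C_0)\le\sigma(s)\ell(S_*)+\sum_ih_i\gamma(v_i).
\]
By \eqref{eq:E} and \eqref{eq:good}, $\int_0^T\gamma\le3\lambda+1$. Also $\gamma\le40e^{5\lambda}$, so $h_i\gamma\le1$ and $\E\,e^{h_i\gamma(v_i)}\le1+2\int_{I_i}\gamma$. Hence
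\[
\E\,e^{g(s/C_0)}\le e^{2\lambda+2(3\lambda+1)}\le e^{9\lambda}.
\]
Since $(s/C_0)K=18\lambda$, the expected compression error is at most $8e^{-9\lambda}=8\delta$ in operator norm, and twice that in diamond norm. Every run makes at most $12K=O(q)$ queries and has size $\mathrm{poly}(q,1/\delta)$.
\end{proof}

\section{Estimating the control objective}\label{sec:est}

Put $\epsilon_q=\E\min\{1,W/q\}$. Since $T\ge1$, we have $\epsilon_q\ge\Pr[N\ge1]/q\ge1/(2q)$.

\begin{proposition}\label{prop:est}
With $O(q)$ queries and $\mathrm{poly}(q)$ gates, $J$ can be estimated to error $O(\epsilon_q)$ with probability at least $2/3$.
\end{proposition}

We first choose the frame.

\begin{lemma}\label{lem:linear}
If $\epsilon_q<1/9$, there is a finite set $S_*$ with
\[
\#S_*+\ell(S_*)+\int_0^T\min\{q,1+|r_{S_*}(t)|\}\,dt\le9q\epsilon_q .
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\E\min\{\Poi(x),q\}$ has derivative $\Pr[\Poi(x)<q]$, so it is increasing and concave. It is at least $q/2$ at $x=q$, and hence at least $\frac12\min\{x,q\}$ everywhere. For $Z=N+\ell(S)$ it follows that $\E\min\{Z,q\}\le3q\epsilon_q$.

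Let $f=\min\{q,1+|r_S|\}$, $X_t=\sum_{v\in S,\,v\le t}f(v)$ and $Y_t=\int_0^tf$. Let $\zeta$ be the first time at which $X_t\ge q$, or $T$ if there is none. Then $X_\zeta\le\min\{Z,2q\}$, so \eqref{eq:mart} gives $\E Y_\zeta=\E X_\zeta\le6q\epsilon_q$. Some realization therefore has $\min\{Z,q\}+Y_\zeta\le9q\epsilon_q<q$. For this realization $Z<q$, and so $\zeta=T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Write $\epsilon=\epsilon_q$. We may assume $\epsilon<1/9$. Take $S_*$ from Lemma~\ref{lem:linear} and put $r=r_{S_*}$. The lemma also gives $T\le9q\epsilon$.

\emph{An ideal circuit.} For now, treat $e^{\pm ir\cdot\mu}$ as an exact gate. Refine the frame into intervals of lengths $h_i\le\epsilon^2/T$, and sample times $v_i$ as before. Let $\mathcal A$ be the unitary that prepares the purification of $\rho(0)$ and then applies the frame changes and the two cells of each step. We omit every step with $1+|r(v_i)|>q$. Such times have measure at most $9\epsilon$.

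Let $\widetilde O$ be a Hermitian unitary block-encoding of $\mathscr O/2$, made with $O(1)$ queries and separate ancillas. Put
\[
\Gamma=\mathcal A^\dagger\widetilde O\mathcal A,\qquad J'=\bra0\Gamma\ket0\in[-\tfrac12,\tfrac12].
\]
As in Section~\ref{sec:sim}, $2\E J'=J+O(\epsilon)$. Changing one sample changes $J'$ by $O(h_i)$. By the Efron--Stein inequality, the variance of $J'$ is $O(\sum_ih_i^2)=O(\epsilon^2)$. Chebyshev's and Markov's inequalities show that, with probability at least $0.98$,
\begin{equation}\label{eq:sample}
2J'=J+O(\epsilon)\qquad\text{and}\qquad\sum_{i\text{ kept}}h_i(1+|r(v_i)|)=O(q\epsilon).
\end{equation}
Fix such samples. The operator $(2\ket0\bra0-I)\Gamma$ rotates the plane spanned by $\ket0$ and $\Gamma\ket0$ by the angle $\arccos J'$. Phase estimation from $\ket0$, with $O(1/\epsilon)$ controlled applications, finds $J'$ within $\epsilon$ with probability $0.99$~\cite{BHMT}.

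\emph{Its weight.} Extend the weight by charging each exact rotation $|r|$ times the squared norm of the part of the state on which it acts. Consider $\Gamma$ on the input $\ket0$. During $\mathcal A$, the flag of a cell of duration $h_i$ equals $1$ with probability $O(h_i)$. Nothing touches that flag again until the same cell is inverted in $\mathcal A^\dagger$. Each gadget changes the norm of the flagged part by $O(\sqrt{h_i})$, so the same bound holds during the inverse cell. By \eqref{eq:sample} and Lemma~\ref{lem:linear}, the weight is
\[
O\Big(1+\ell(S_*)+\sum_{i\text{ kept}}h_i(1+|r(v_i)|)\Big)=O(q\epsilon).
\]
On the input $\Gamma\ket0$, the circuit passes through the same states in reverse order, so the same bound holds. The square root of the weight is a seminorm of the input. Since $|J'|\le\frac12$, a unit vector $x\ket0+y\Gamma\ket0$ has $|x|+|y|\le2$. The weight is therefore $O(q\epsilon)$ on every unit vector of the plane, and phase estimation has total weight $O(q)$.

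\emph{Implementation.} Replace every exact rotation by a program from Lemma~\ref{lem:blocks}(a). Its ancillas are new and are not included in the reflection about $\ket0$. Its weight is at most a constant times the charge above. The ideal circuit has size $\mathrm{poly}(q)$, and all its rotations have $|r|\le q$. An accuracy $\eta=1/\mathrm{poly}(q)$ therefore keeps the total weight $O(q)$ and changes the final state by at most $0.01$. Lemma~\ref{lem:compress}(a), with $K=O(q)$, changes it by at most another $0.01$.
\end{proof}

\section{Lower bounds for every pulse}\label{sec:lower}

In this section $n_{\rm c}=1$. Let $\mathbb F$ be the free group on generators $\mathsf a,\mathsf b$, and let $|w|$ be the length of a reduced word $w$. On $\ell^2(\mathbb F)$ put $A\ket w=\ket{\mathsf aw}$ and $B\ket w=\ket{\mathsf bw}$. We use two systems, both started at the empty word:
\begin{align}
&H_0=0,&&\mu=\tfrac12(A+A^\dagger),&&L_1=B;\label{eq:open}\\
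&H_0=\tfrac\xi2(B+B^\dagger),&&\mu=\tfrac\xi2(A+A^\dagger),&&\text{no jumps},\quad0\le\xi\le1.\label{eq:closed}
\end{align}
The second is needed only in Appendix~\ref{app:area}.

\subsection{Distance travelled forces queries}

\begin{lemma}\label{lem:travel}
For either system, let $W'$ be the length of the word measured at time $T$. For every integer $q\ge1$,
\[
\err(q)\ge\Pr[W'\ge2q+1],\qquad\est(q)\ge\tfrac1{40}\,\E\min\{1,W'/q\}.
\]
For \eqref{eq:closed}, the hard instances have no jump operators.
\end{lemma}

\begin{proof}
We first make the system finite. Restrict $w\mapsto\mathsf aw$ and $w\mapsto\mathsf bw$ to the ball $|w|\le D$, and extend them to permutations of the ball. A word that lacks an image or a preimage has length $D$. So both permutations, still called $A$ and $B$, change the length by at most one. Products of at most $D$ factors act on the empty word as they do in $\mathbb F$.

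As $D\to\infty$, the probability of measuring any fixed word therefore converges to its value in $\mathbb F$. To see this, expand \eqref{eq:channel} in its Dyson series, expand the rotations in power series, and use dominated convergence. It suffices to prove the two bounds for finite $D$. We block-encode $\frac12(A+A^\dagger)$ by selecting $A$ or $A^\dagger$ between two Hadamard gates, and likewise for $B$. The factor $\xi$ uses one more ancilla, and $U_L=I\otimes B$ in \eqref{eq:open}.

\emph{Simulation.} Let $d=2q+1$ and $x\in\{0,1\}^d$. Add a qubit with Pauli operators $\mathsf X,\mathsf Y,\mathsf Z$, started in $\ket0$. Conjugate $A$ and $B$ by
\[
G_x=\sum_w\ket w\bra w\otimes\mathsf X^{x_1+\dots+x_{\min\{|w|,d\}}}.
\]
Each matrix entry of a conjugated permutation depends on at most one bit of $x$. The entries of the oracles are thus affine in $x$. Every expectation value in the output of a $q$-query algorithm is then a polynomial in $x$ of degree at most $2q$~\cite{BBCMW}. In particular, it is uncorrelated with $(-1)^{x_1+\dots+x_d}$.

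Since $G_x$ fixes the initial state, the true final state is the original one conjugated by $G_x$. The observable $\mathbf 1[|w|\ge d]\otimes\mathsf Z$ has true expectation $(-1)^{x_1+\dots+x_d}\Pr[W'\ge d]$. Multiplying the error in this expectation by the parity and averaging over $x$ gives the first bound.

\emph{Estimation.} Conjugate instead by $\sum_w\ket w\bra w\otimes\exp(-i\varphi\min\{|w|,q\}\mathsf Y/2)$, and take $\mathscr O=I\otimes\mathsf X$. The objective is $J_\varphi=\E\sin(\varphi\min\{W',q\})$. Compare $\varphi=0$ with $\varphi=1/(10q)$. The oracles differ by at most $1/(20q)$ in norm. By the hybrid argument~\cite{BBBV}, the two output distributions of a $q$-query algorithm are within $1/20$ in total variation. Its error is therefore at least half of $J_{1/(10q)}-J_0\ge\frac1{20}\E\min\{1,W'/q\}$.
\end{proof}

\subsection{The distance dominates $W$}

In \eqref{eq:open} the jump operator is unitary, so the jumps occur at the points of a unit-rate Poisson process $S$. Given $S$, put $\Delta_i=|\theta(t_{i+1})-\theta(t_i)|$ for $0\le i\le N$. We have $e^{-ix\mu}=\sum_{y\in\mathbb Z}(-i)^y\mathrm J_y(x)A^y$, where $\mathrm J_y$ is the Bessel function. The final word is $\mathsf a^{y_N}\mathsf b\cdots\mathsf b\,\mathsf a^{y_0}$, and distinct tuples $(y_i)$ give distinct reduced words. Hence
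\[
W'=N+\sum_{i=0}^N|y_i|,
\]
where, given $S$, the $y_i$ are independent and $\Pr[y_i=y]=\mathrm J_y(\Delta_i)^2$.

\begin{lemma}\label{lem:compare}
For the system \eqref{eq:open} and every integer $k\ge1$, $\ \Pr[W\ge301k]\le32\Pr[W'\ge k]$.
\end{lemma}

\begin{proof}
We prove this conditionally on $S$, writing $\ell=\ell(S)$ and $\Sigma=\sum_i|y_i|$. The claim is trivial if $N\ge k$, so assume $N+1\le k$. It suffices to show that $\Pr[\Poi(\ell)\ge300k]\le32\Pr[\Sigma\ge k]$, and we may assume $\ell>0$. The Bessel function facts below are classical~\cite[Chapters XI and XV]{Watson}.

\emph{Case $\ell\ge8k$.} The identity $\sum_y\mathrm J_y(x)^2e^{iy\phi}=\mathrm J_0(2x\sin(\phi/2))$ gives
\[
\E y_i^2=\Delta_i^2/2,\qquad\E y_i^4=\Delta_i^2/2+3\Delta_i^4/8.
\]
If $\Delta_i\ge1$, H\"older's inequality gives $\E|y_i|\ge(\E y_i^2)^{3/2}(\E y_i^4)^{-1/2}\ge\Delta_i/3$. Hence $\E\Sigma\ge(\ell-k)/3\ge\ell/4$. Minkowski's inequality gives $\E\Sigma^2\le\ell^2/2$. By the Paley--Zygmund inequality, $\Sigma\ge\ell/8\ge k$ with probability at least $1/32$.

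\emph{Case $\ell<8k$.} For an integer $j\ge1$,
\[
\mathrm J_j(x)=\frac{(x/2)^j}{j!}\prod_z\Big(1-\frac{x^2}{z^2}\Big),
\]
where $z$ runs over the positive zeros. These exceed $j$ and satisfy $\sum_zz^{-2}=1/(4j+4)$. For $0\le x\le j/2$ the product is thus at least $e^{-j/8}$, and $\mathrm J_j(x)\ge(x/(3j))^j$.

Put $j_i=\lfloor32k\Delta_i/\ell\rfloor$, so that $k\le\sum_ij_i\le32k$. If $j_i\ge1$, then $j_i\ge16k\Delta_i/\ell\ge2\Delta_i$ and $\Delta_i/j_i\ge\ell/(32k)$. Therefore
\[
\Pr[\Sigma\ge k]\ge\prod_{i:\,j_i\ge1}\mathrm J_{j_i}(\Delta_i)^2\ge\Big(\frac\ell{96k}\Big)^{64k}\ge\Big(\frac{e\ell}{300k}\Big)^{300k}\ge\Pr[\Poi(\ell)\ge300k].\qedhere
\]
\end{proof}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (i) is Proposition~\ref{prop:sim}. Proposition~\ref{prop:est} gives $\est(C'q)\le C'\epsilon_q$ for an absolute integer $C'$. For $q\ge C'$, apply this to $q'=\lfloor q/C'\rfloor$ and use $\epsilon_{q'}\le2C'\epsilon_q$. For $q<C'$, use $\est(q)\le1\le2C'\epsilon_q$. This proves the upper bound in (ii).

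For the lower bounds, first let $n_{\rm c}=1$. Lemmas~\ref{lem:travel} and~\ref{lem:compare} give $\err(q)\ge\frac1{32}\Pr[W\ge903q]$. Lemma~\ref{lem:compare} also gives
\[
\E\min\{W,q\}\le301+301\sum_{k=1}^q\Pr[W\ge301k]\le301+301\cdot32\;\E\min\{W',q\}.
\]
Since $\E\min\{W',q\}\ge\Pr[N\ge1]\ge\frac12$, the right side is $O(\E\min\{W',q\})$. Lemma~\ref{lem:travel} now gives $\est(q)=\Omega(\epsilon_q)$.

For general $n_{\rm c}$, let $W_\beta$ be the variable \eqref{eq:W} for the scalar pulse $\theta_\beta$. Since $\ell(S)$ is a sum over coordinates, these variables can be coupled so that $W\le\sum_\beta W_\beta$. Thus
\[
\Pr[W\ge n_{\rm c}x]\le\sum_\beta\Pr[W_\beta\ge x],\qquad\E\min\{W,q\}\le\sum_\beta\E\min\{W_\beta,q\}.
\]
Apply the one-field bounds to the $\beta$ with the largest term, and set the other control operators to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
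For any admissible $c$ we have $\ell(S)\le\operatorname{TV}(c)+2\sum_{t\in S}|\theta(t)-c(t)|$. Taking expectations gives $\E\ell(S)\le2\|u\|_\flat$. Conversely, take $c=\theta-r_S$ on $(0,T)$. Then $\operatorname{TV}(c)=\ell(S)$, and \eqref{eq:mart} with monotone convergence gives
\[
\E\int_0^T|r_S(t)|\,dt=\E\sum_{t\in S}|r_S(t)|\le\E\ell(S).
\]
So $\|u\|_\flat\le2\E\ell(S)$, and $\E W=\Theta(T+\|u\|_\flat)$.

The upper bound follows from $\epsilon_q\le\E W/q$. For the lower bound, an algorithm with $q\ge1$ queries and error $\epsilon$ must satisfy $1/(2q)\le\epsilon_q\le C\epsilon$. Hence $q\to\infty$ as $\epsilon\to0$. Since $q\epsilon_q$ increases to $\E W$, we get $q\ge\E W/(2C\epsilon)$ for all small $\epsilon$.
\end{proof}

When $\theta$ is a standard Brownian path, the Cauchy--Schwarz inequality bounds the mean of $\ell(S)$ by $\E\sqrt{T(N+1)}\le T+1$. This is the white noise example of the introduction.

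\appendix

\section{Pulses with a bounded integral}\label{app:area}

We prove Theorem~\ref{thm:area}. Write $\Lambda=\log(1/\epsilon)$ and $x=\Lambda/T$.

\paragraph*{Upper bound}
If $|\theta|\le1$, then $\ell(S)\le2(N+1)$, and so
\[
\log\E e^{sW}\le2\sigma(s)+T(\omega_s(2)-1)\le2T\exp(3e^s).
\]
Choose $s$ with $\exp(3e^s)=x+e^9$. Then $s\ge1$ and $s=\Theta(\log(e+\log(e+x)))$. Markov's inequality gives $\Pr[W\ge q]\le\exp(2\Lambda+2e^9T-sq)$. This is at most $\epsilon/C$ for some $q=O(T+\Lambda/s)$, and Theorem~\ref{thm:main}(i) applies.

\paragraph*{Lower bound}
Taking $\mu=0$ gives $\Omega(T)$ by the no-fast-forwarding theorem~\cite{BACS}. So we may assume that $x$ exceeds a large constant. Use the closed system \eqref{eq:closed} with $\theta(t)=\sin\nu t$.

For an integer $n\ge2T$ and an even integer $j\ge2$, let $w=\mathsf b(\mathsf a^j\mathsf b)^{n-1}$. Its length is $d=n+j(n-1)$. Let $f(\xi)$ be the amplitude of $w$ at time $T$. In the interaction picture, the propagator is
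\[
e^{-i\theta(T)\mu}\,\mathcal T\exp\Big(-i\int_0^Te^{i\theta(t)\mu}H_0e^{-i\theta(t)\mu}\,dt\Big).
\]
Thus $f$ is entire, and $|f(\xi)|\le e^{O(T)}$ for complex $|\xi|\le2$, uniformly in $\nu$.

No product of fewer than $d$ generators or their inverses equals $w$, and exactly one product of $d$ of them does. Hence $f(\xi)=\xi^dp(\xi)$, where $p$ is entire and
\[
|p(0)|=2^{-d}\int_{0<t_1<\dots<t_n<T}\ \prod_{i=1}^{n-1}\frac{(\theta(t_{i+1})-\theta(t_i))^j}{j!}\,dt_1\cdots dt_n .
\]
The integrand is nonnegative because $j$ is even. Consider the part of the simplex on which $\theta(t_i)\ge\frac12$ for odd $i$ and $\theta(t_i)\le-\frac12$ for even $i$. By the Riemann--Lebesgue lemma, its relative volume tends to $3^{-n}$ as $\nu\to\infty$. For large $\nu$, therefore,
\[
|p(0)|\ge2^{-d}\Big(\frac T{4n}\Big)^nj^{-jn}.
\]
Apply the two-constants theorem to the disc $|\xi|<2$ slit along $[\frac12,1]$. The harmonic measure $\kappa>0$ of the slit at $0$ is an absolute constant, and $|p(0)|\le e^{O(T)}\max_{[1/2,1]}|p|^\kappa$. So some $\xi\in[\frac12,1]$ satisfies
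\[
\log\frac1{|f(\xi)|^2}=O\big(T+n\log(4n/T)+jn\log j\big).
\]

Choose $n=\lceil c\Lambda/\log x\rceil$ and $j=2\lceil\log x/\log\log x\rceil$, where $c>0$ is a small constant. For $x$ large in terms of $c$, we have $n\ge2T$, and the right side above is $O(c\Lambda)$. Fixing $c$ small enough gives $\Pr[W'\ge d]\ge|f(\xi)|^2>\epsilon$. By Lemma~\ref{lem:travel}, error $\epsilon$ requires $2q+1>d=\Omega(\Lambda/\log\log x)$. \qed

\section{Noncommuting controls}\label{app:nc}

The commutativity assumption in Theorem~\ref{thm:main} cannot be dropped. Take one qubit with $H_0=0$, no jumps, $\mu_1=\xi\mathsf X$, $\mu_2=\xi\mathsf Y$ and $u=\nu(\cos\nu t,\sin\nu t)$. Then $|\theta|\le3$, so $\E W=O(T)$ for every $\nu$. The solution of \eqref{eq:lindblad} has propagator
\[
e^{-i\nu T\mathsf Z/2}\,e^{-i\nu T(\xi\mathsf X-\mathsf Z/2)}.
\]
For large $\nu T$, changing $\xi$ from $\frac12$ to $\frac12+1/(\nu T)$ changes the eigenphases $\pm\nu T\sqrt{\xi^2+1/4}$ of the second factor by $\pm2^{-1/2}+o(1)$, and its eigenvectors by $o(1)$. The channel therefore changes by a constant, while the block-encodings can be chosen to differ by $O(1/(\nu T))$. By the hybrid argument, simulation to a small constant error needs $\Omega(\nu T)$ queries.

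\end{document}
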